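# Beyond the Density: Discrete Perturbations for Adversarial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret analyses of follow the perturbed leader (FTPL) for adversarial bandits assume that the perturbation has a density. The assumption looks hard to avoid, since under full information a single atom causes linear regret. We remove it and characterize all perturbation distributions that give sublinear regret against an oblivious bandit adversary. The only ones that fail are those with an atom at each end of a bounded support. Thus Bernoulli and binomial perturbations fail, while geometric and Poisson perturbations succeed. We then quantify the cost of atoms. A condition that we call bounded coarse hazard rate guarantees regret $O(T^{4/5})$. In the other direction, regular light-tailed lattice distributions have a regret exponent strictly larger than $2/3$ under every tuning. For two arms and the geometric distribution with parameter $u$, the excess over $2/3$ is of order $u$, up to a factor $\log(1/u)$. The same holds for EXP3 once its Gumbel noise is rounded to a grid of mesh $u$.

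Keywords: online learning, regret, multi-armed bandits, follow the perturbed leader, discrete perturbations

## 1 Introduction

Follow the perturbed leader (Hannan, 1957; Kalai and Vempala, 2005) adds independent noise to the cumulative loss of each action and plays the action that then looks best. In the adversarial bandit problem (Auer et al., 2002), importance-weighted estimates take the place of the unobserved losses. A basic question is which noise distributions give low regret over $T$ rounds with $N$ arms.

The known answers form a growing list of sufficient conditions. Kujala and Elomaa (2005) and Poland (2005) treated exponential-type noise, and Abernethy et al. (2015) treated bounded hazard rates. Li and Tewari (2017) added the Gaussian and all bounded densities with bounded support. Following a conjecture of Kim and Tewari (2019), Honda et al. (2023) and Lee et al. (2024, 2025) obtained the minimax rate for Fréchet-type tails. All of these results need a density. Li and Tewari (2017) asked what happens for discrete distributions such as the Bernoulli. We consider the unrestricted form of their question.

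**Question 1.** *For which probability distributions on $\mathbb R$ does a suitably scaled FTPL algorithm have sublinear regret in the adversarial bandit problem, and what do atoms cost?*

One might expect every distribution with an atom to fail. An atom makes the arm probabilities discontinuous in the cumulative losses. Under full information, the adversary can cross the discontinuity in every round and cause linear regret. With bandit feedback, however, the estimates are random, so an oblivious adversary no longer knows where they lie relative to the discontinuity.

First, we show that this effect gives a complete characterization (Theorem 3.2). FTPL has sublinear regret if and only if the distribution does not have atoms at both ends of a bounded support. No moment or regularity assumption is needed.

Second, we introduce the *coarse hazard rate* $h$, which is defined for every distribution with unbounded right support. If $h<1$ and the mean is finite, the regret is $O(T^{\min\{4/5,\;2/3+Ch\}})$ for every fixed $N$ (Theorem 4.2).

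Finally, we show that both the $2/3$ and the dependence on the size of the atoms are real. With two arms, geometric, Poisson, rounded Gumbel and rounded Gaussian perturbations all have a regret exponent strictly above $2/3$, whatever the tuning (Theorem 5.1). For geometric and rounded Gumbel noise, our upper and lower bounds on the excess agree up to a logarithmic factor (Corollary 5.5). In particular, rounding the noise of EXP3 to any fixed precision destroys its $\sqrt T$ regret.

Discrete noise has been analyzed before in other settings. Kim and Tewari (2019) use Rademacher noise in stochastic bandits. Under full information, Devroye et al. (2013), van Erven et al. (2014) and Li and Tewari (2016) accumulate independent discrete noise over time, and the sum is well spread out. Like them, we reduce regret to changes of leader. Our noise, however, is a martingale whose variance depends on its own position, and the usual small-ball bounds fail for such martingales (Gurel-Gurevich et al., 2014). Our upper bounds borrow two ideas from elsewhere. Lemma 3.1 uses the mean distance between two independent copies, as Paterson et al. (2009) did for the overhang problem. Lemma A.1 uses a self-similar test function, following Armstrong and Zeitouni (2016).

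## 2 Follow the Perturbed Leader with Arbitrary Perturbations

An oblivious adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^N$, where $N\ge2$. These are the negatives of the gains in Li and Tewari (2017). In round $t$ the learner plays an arm $i_t$ and observes only $\ell_{t,i_t}$.

### 2.1 The Algorithmic Template

Let $\mathcal D$ be any distribution on $\mathbb R$, and let $Z_1,\dots,Z_N$ be independent draws from it. The distribution is fixed, while the scale $\eta>0$ may depend on $T$.

> **Framework 1: FTPL$(\mathcal D,\eta)$.** Set $\hat L_0=0$. For $t=1,\dots,T$:
>
> **Sampling:** Draw $i_t\sim p_t$, where $p_{t,i}$ is the probability that $i$ minimizes $\hat L_{t-1,j}-\eta Z_j$ over $j$, with ties broken uniformly.
>
> **Estimation:** Set $\hat\ell_t=(\ell_{t,i_t}/p_{t,i_t})\,\mathbf e_{i_t}$.
>
> **Update:** Set $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

When $\mathcal D$ has a density, this is the gradient-based algorithm of Abernethy et al. (2015) and Li and Tewari (2017). If $p_{t,i}>0$, then $\hat\ell_{t,i}$ has conditional mean $\ell_{t,i}$ and conditional second moment at most $1/p_{t,i}$. Otherwise $\hat\ell_{t,i}=0$. We study the worst-case expected regret
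$$R_T(\mathcal D,\eta)=\sup_{\ell_1,\dots,\ell_T}\Big(\mathbb E\sum_{t=1}^T\ell_{t,i_t}-\min_k\sum_{t=1}^T\ell_{t,k}\Big).$$

### 2.2 A Decomposition Without Smoothness

Let $z$ denote a perturbation vector together with an ordering of the arms for breaking ties. Let $Z$ be a random such pair, independent of the run of the algorithm. The *score* of arm $j$ in round $t$ is $\hat L_{t-1,j}-\eta z_j$. Write $a=a_t(z)$ for the leader, which is the arm with the smallest score, and $g_t(z)$ for the gap between the two smallest scores. Define
$$d_t(z)=\big(\ell_{t,a}-p_{t,a}\,g_t(z)\big)_+\in[0,1].$$
The next lemma is a version of the standard be-the-leader argument.

**Lemma 2.1. (Decomposition of the Expected Regret)** *The expected regret is at most*
$$\underbrace{\mathbb E\min\{T,\ \eta(\max_iZ_i-\min_iZ_i)\}}_{\text{perturbation penalty}}+\underbrace{\sum_{t=1}^T\mathbb E\,d_t(Z)}_{\text{divergence penalty}}.$$

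*Proof.* There are finitely many histories, so for almost every $z$ we always have $p_{t,a_t(z)}>0$. Fix such a $z$, and let $\phi_t=\min_j(\hat L_{t,j}-\eta z_j)$. With $a=a_t(z)$,
$$\hat\ell_{t,a}=\phi_t-\phi_{t-1}+\mathbf 1\{i_t=a\}\big(\ell_{t,a}/p_{t,a}-g_t(z)\big)_+ .$$
The left side has conditional mean $\ell_{t,a}$, and the last term has conditional mean $d_t(z)$. For any arm $k$ we have $\phi_T-\phi_0\le\hat L_{T,k}+\eta(\max_i z_i-z_k)$ and $\mathbb E\hat L_{T,k}\le\sum_t\ell_{t,k}$. Hence
$$\mathbb E\sum_t(\ell_{t,a_t(z)}-\ell_{t,k})\le\eta(\max_i z_i-\min_i z_i)+\sum_t\mathbb E\,d_t(z).$$
The left side is also at most $T$. Averaging over $z$ finishes the proof. ∎

For arms $i\ne j$, put
$$X_t^{ij}=\hat L_{t,i}-\hat L_{t,j}-\eta(z_i-z_j),\qquad d_t^{ij}=\mathbf 1\{X^{ij}_{t-1}\le0\}\big(\ell_{t,i}+p_{t,i}X^{ij}_{t-1}\big)_+ .$$
Then $d_t(z)=d_t^{ij}$ when $i$ is the leader and $j$ is the runner-up.

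### 2.3 The Role of the Density and Its Limitation

Earlier analyses bound the divergence penalty for each fixed history, using the density of $Z$ to make small gaps unlikely. This cannot work when the collision probability
$$q=\mathbb P(Z_1=Z_2)$$
is positive. Indeed, under full information with two arms, the alternating losses $(1,0),(0,1),\dots$ cause regret at least $q/2$ every two rounds, for every $\eta$. We will instead fix $z$ and average over the history.

## 3 Perturbations with Sublinear Regret

We divide time into blocks of $n$ rounds. Within a block, we condition on the earlier history and number the rounds $1,\dots,n$. We will declare an initial segment of the block *live*, in such a way that whether round $t$ is live is known before round $t$.

**Lemma 3.1. (Divergence Penalty Control via Two Copies)** *Fix $z$ and $i\neq j$. If $p_{t,i},p_{t,j}\ge\gamma>0$ in all live rounds, then*
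$$\mathbb E\sum_{t\text{ live}}d_t^{ij}\le(n/\gamma)^{3/4}.$$

*Proof.* In live rounds let $X_t=X_t^{ij}$ and $d_t=d_t^{ij}$. Afterwards, give $X$ the deterministic increments $\ell_{t,i}-\ell_{t,j}$ and set $d_t=0$. Let primes denote an independent run of the block from the same initial state.

Both runs face the same losses, so $Y=X-X'$ is a martingale with $Y_0=0$ and $\mathbb EY_n^2\le4n/\gamma$. We claim that
$$\mathbb E\big[\,|Y_t|\ \big|\ \text{past}\big]-|Y_{t-1}|\ge2\gamma\,d_td_t' .$$
If $d_td_t'=0$, this is Jensen's inequality. Otherwise we may assume by symmetry that $X_{t-1}\le X'_{t-1}\le0$. The left side then equals $2\,\mathbb E[(Y_t)_+\mid\text{past}]$. On the event $\{i_t=i,\ i_t'\ne i\}$ we have $Y_t\ge X_{t-1}+\ell_{t,i}/p_{t,i}$. This event has probability at least $p_{t,i}p'_{t,j}\geq p_{t,i}\gamma$. So the left side is at least $2\gamma d_t$, which proves the claim.

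Summing and using independence gives
$$2\gamma\sum_t(\mathbb Ed_t)^2\le\mathbb E|Y_n|\le2\sqrt{n/\gamma}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

To apply the lemma, we restrict attention to arms near the lead. Fix a window $w>0$. Let $A(z)$ be the set of arms whose score at the start of the block is within $2w$ of the smallest score. Say that arm $k$ has *moved* by round $t$ if $\hat L_{t-1,k}-\hat L_{0,k}>w$. If no arm of $A(z)$ has moved, and $p_{t,k}\ge1/w$ for all $k\in A(z)$, then
$$d_t(z)\le\sum_{i\ne j\in A(z)}d_t^{ij}.\tag{1}$$
Indeed, the smallest score has risen by at most $w$, so the leader is in $A(z)$. If $d_t(z)>0$, the gap is less than $w$, so the runner-up is in $A(z)$ too.

We say that $\mathcal D$ has *atoms at both ends* if its support is bounded and the smallest and largest points of the support are atoms. Point masses are included.

**Theorem 3.2. (Characterization of Sublinear Regret)** *Let $N\ge2$ and let $\mathcal D$ be any distribution on $\mathbb R$.*

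*(a) If $\mathcal D$ has atoms at both ends, there is $c>0$ such that $R_T(\mathcal D,\eta)\ge cT$ for all $\eta$ and $T$.*

*(b) Otherwise, $R_T(\mathcal D,\eta_T)=o(T)$ whenever $\eta_T\to\infty$ and $\eta_T/T\to0$.*

*Proof.* (a) Shift $\mathcal D$ so that its ends are $0$ and $s$. Let $\pi=\mathbb P(Z_1=0)^{N-1}\mathbb P(Z_1=s)/N$. An arm whose estimate is within $\eta s$ of the smallest estimate has probability at least $\pi$. Every other arm has probability zero. Consequently $\hat L_{t,2}-\hat L_{t,1}\le\eta s+1/\pi$ at all times.

Give arm 1 the loss $1/2$ and all other arms the loss $1$. A round with $p_{t,1}=1$ requires $\hat L_{t-1,2}-\hat L_{t-1,1}>\eta s$, and it lowers this difference by $1/2$. So at most $2/\pi+1$ such rounds occur in a row, and the first round is not one of them. Thus at least $\pi T/4$ rounds have $p_{t,1}<1$. Each contributes expected regret at least $\pi/2$.

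(b) Let $W=Z_1-Z_2$, and let $w^*\in(0,\infty]$ be its essential supremum. The hypothesis says that $\mathbb P(W=w^*)=0$. Fix $\gamma\in(0,1)$. Choose $x<w^*$ with $\mathbb P(W\ge x)<\gamma$, and then $\varepsilon>0$ with $x+3\varepsilon<w^*$. There is a $y$ such that both $\{Z_1<y\}$ and $\{Z_1>y+x+3\varepsilon\}$ have positive probability. Therefore
$$\gamma'=\mathbb P\big(Z_1-\max_{l\ge2}Z_l>x+3\varepsilon\big)>0.$$

Use the window $w=\varepsilon\eta$, with $\eta$ large enough that $w\ge1/\gamma'$. Call a round live if no arm has moved. By Markov's inequality, all rounds of the block are live except with probability $Nn/w$.

Call arm $k$ *likely* if $\mathbb P(k\in A(Z))\ge\gamma$. For a likely arm, put $\Delta=(\hat L_{0,k}-\min_{l\ne k}\hat L_{0,l})/\eta$. Then $\mathbb P(W\ge\Delta-2\varepsilon)\ge\gamma$, so $\Delta+\varepsilon<x+3\varepsilon$. Hence $p_{t,k}\ge\gamma'$ in all live rounds.

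Except with probability $N\gamma$, the set $A(Z)$ contains only likely arms. By (1) and Lemma 3.1, the divergence penalty of the block, divided by $n$, is at most
$$N\gamma+\frac{Nn}{\varepsilon\eta}+N^2(\gamma')^{-3/4}n^{-1/4}.$$
A final incomplete block costs at most $n$. The perturbation penalty is $o(T)$ by dominated convergence. Now let $T\to\infty$, then $n\to\infty$, and then $\gamma\to0$. ∎

## 4 Perturbations with Bounded Coarse Hazard Rate

### 4.1 Coarse Hazard Rate

For a distribution with support unbounded on the right, define the *coarse hazard rate*
$$h=\sup_x\ \mathbb P(Z_1\le x+1\mid Z_1\ge x).$$
We say that it is bounded if $h<1$. An ordinary hazard rate bounded by $H$ gives $h\le1-e^{-H}$, but the new condition also allows atoms and singular parts. We use it in the form
$$\mathbb P(Z_1>x+1)\ge(1-h)\,\mathbb P(Z_1\ge x).\tag{2}$$
When $h$ is small, the arm probabilities barely change within a block, and Lemma 3.1 can be improved.

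**Lemma 4.1. (Divergence Penalty Control, Stable Probabilities)** *There are absolute constants $\epsilon_0,C>0$ with the following property. Fix $z$, arms $i\ne j$, and $0<\epsilon\le\epsilon_0$. Let $p_i,p_j\ge\gamma$ be numbers with $p_i+p_j\le1$. Suppose that in live rounds the ratios $p_{t,k}/p_k$ and $(1-p_{t,k})/(1-p_k)$ lie in $[1-\epsilon,1+\epsilon]$ for $k=i,j$. Then*
$$\mathbb E\sum_{t\text{ live}}d_t^{ij}\le C_\epsilon\,\gamma^{-1}n^{1/2+C\epsilon}.$$

The proof is in Appendix A.1.

### 4.2 Regret Bound

**Theorem 4.2. (Regret Bound via Coarse Hazard Rate)** *There is an absolute constant $C_0$ with the following property. Suppose $\mathbb E|Z_1|<\infty$ and $h<1$, and let $\nu=\max\{1/4,\ 1/2-C_0h\}$. For $2\le\eta\le T$,*
$$R_T(\mathcal D,\eta)\le\eta\,\mathbb E[\max_iZ_i-\min_iZ_i]+C_hN^3\,T\eta^{-\nu}.$$
*In particular, for fixed $N$, the choice $\eta=T^{1/(1+\nu)}$ gives regret $O(T^{\min\{4/5,\;2/3+C_0h\}})$.*

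*Proof.* Use blocks of length $n=\lfloor\eta/2\rfloor$ and the window $w=\eta$. Let $p_k>0$ be the probability of arm $k$ at the start of the block. Conditioning on the perturbations of the other arms and applying (2) gives three facts:

- Arm $k$ is initially within $\eta$ of the lead with probability at most $p_k/(1-h)$.
- $\mathbb P(k\in A(Z))\le p_k/(1-h)^2$.
- $p_{t,k}\ge(1-h)p_k$ until arm $k$ has moved.

Stop the estimate of arm $k$ when it moves. By the third fact and Chebyshev's inequality, arm $k$ moves during the block with probability at most $2/((1-h)p_k\eta)$. Let $\omega_t$ be the sum of $p_k$ over the arms that have moved by round $t$. Then $\mathbb E\omega_n\le C_hN/\eta$.

Fix $z$, and put $\gamma=\gamma(z)=\min_{k\in A(z)}p_k$. We show that
$$\mathbb E\sum_{t=1}^n d_t(z)\le C_hN^2\gamma^{-1}n^{1-\nu}.\tag{3}$$
If $(1-h)\gamma<1/\eta$, the trivial bound $n$ suffices. Otherwise, call round $t$ live if $\omega_t\le h\gamma$. By Markov's inequality, the other rounds contribute at most $C_hN/\gamma$. In live rounds no arm of $A(z)$ has moved, so (1) applies. Lemma 3.1 then gives (3) with $\nu=1/4$.

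For the other value of $\nu$, we may assume that $|A(z)|\ge2$, so that $1-p_k\ge\gamma$ for all $k$. In live rounds, every $k\in A(z)$ satisfies
$$(1-h)p_k\le p_{t,k}\le\frac{p_k}{1-h}+\omega_t,\qquad (1-h)(1-p_k-\omega_t)\le1-p_{t,k}\le\frac{1-p_k}{1-h}.$$
The lower bounds follow from the third fact. For the first upper bound, if $k$ leads now, then either it was initially within $\eta$ of the lead or the initial leader has moved. For the second, if $k$ does not lead now, then some other arm was initially within $\eta$ of the lead.

Thus, for $h$ below an absolute constant $h_0$, Lemma 4.1 applies with $\epsilon=3h$ and gives (3) with $\nu=1/2-C_0h$. Taking $C_0\ge1/(4h_0)$ ensures that $\nu=1/4$ for all larger $h$.

Finally, $\mathbb E[1/\gamma(Z)]\le\sum_k\mathbb P(k\in A(Z))/p_k\le C_hN$. Average (3) over $Z$, sum over the at most $2T/n$ blocks, and apply Lemma 2.1. ∎

## 5 Perturbations with Lattice Support

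In this section $N=2$ and $W=Z_1-Z_2$.

**Assumptions (a)–(b).** (a) The distribution $\mathcal D$ is supported on the integers. (b) The function $H(x)=-\log\mathbb P(W>x)$ is finite and regularly varying with some index $\kappa\ge1$. That is, $H(ax)/H(x)\to a^\kappa$ as $x\to\infty$, for every $a>0$.

The geometric, Poisson and rounded Gumbel distributions satisfy these assumptions with $\kappa=1$. The rounded Gaussian satisfies them with $\kappa=2$. The assumptions imply $0<q<1$.

**Theorem 5.1. (Lower Bound for Lattice Perturbations)** *Under assumptions (a)–(b), there is $\theta=\theta(q)>0$ such that*
$$\liminf_{T\to\infty}\frac{\log\inf_{\eta>0}R_T(\mathcal D,\eta)}{\log T}\ \ge\ \frac{2}{3-2\theta}\ >\ \frac23 .$$
*For $q\le1/2$ we have $\theta\ge c\,q/\log(1/q)$, where $c>0$ is an absolute constant.*

### 5.1 Regret and Local Time

The algorithm's state is $X_t=\hat L_{t,1}-\hat L_{t,2}$. In state $x$ it plays arm 1 with probability
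$$p(x)=\mathbb P(\eta W>x)+\tfrac12\mathbb P(\eta W=x)\in(0,1).$$
The state then moves by $\ell_{t,1}/p$ with probability $p$, and by $-\ell_{t,2}/(1-p)$ otherwise. With the *drift* $B_t=\sum_{s\le t}(\ell_{s,1}-\ell_{s,2})$, the process $X-B$ is a martingale. The function $p$ is constant between consecutive multiples of $\eta$, and
$$p(x)=\tfrac12-\tfrac q2\operatorname{sgn}x\qquad\text{for }|x|<\eta.\tag{4}$$

Let $\lambda_t=|X_t|-\operatorname{sgn}(X_{t-1})X_t$, and call $\sum_t\lambda_t$ the *local time*. A change of sign is always caused by an arm of probability at least $1/2$, so $0\le\lambda_t\le4$.

The convex function $\Psi(x)=\mathbb E(\eta W-x)_+$ has subgradient $-p(x)$. The event $W=0$ contributes $q\lambda_t/2$ to its Bregman divergence, so
$$p(X_{t-1})(X_t-X_{t-1})\ge\Psi(X_{t-1})-\Psi(X_t)+\tfrac q2\lambda_t .$$
The conditional mean of the left side is the regret against arm 2 in round $t$. For every loss sequence and every stopping time $\tau\le T$, it follows that
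$$R_T(\mathcal D,\eta)\ge\frac q2\,\mathbb E\sum_{t=1}^T\lambda_t-\mathbb E\Psi(X_\tau)-3T\,\mathbb P(\tau<T).\tag{5}$$

### 5.2 Three Tools for the Adversary

An ordinary random walk collects local time of order $\sqrt n$ in $n$ steps. The first lemma shows that an adversary who knows the approximate state can collect polynomially more.

**Lemma 5.2. (Amplification of Local Time)** *Let $0<q<1$, and consider the chain in which (4) holds for all $x$. There are $\theta\in(0,1/20)$, $c>0$ and an integer $m\ge4$, depending only on $q$, and loss sequences $S_0,S_1,\dots$ with the following properties. Put $n_k=m^{10k+6}$ and $w_k=m^2\sqrt{n_k}$.*

1. *The sequence $S_k$ has at most $4n_k$ rounds, and its drift stays in $[0,2w_k]$.*
2. *From any state in $[-3w_k/4,-w_k/4]$, its expected local time is at least $c\,n_k^{1/2+\theta}$.*

*For $q\le1/2$, the exponent $\theta$ is at least an absolute constant times $q/\log(1/q)$.*

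The proof is in Appendix A.2. The second lemma lets the adversary recover information about the state without observing it.

**Lemma 5.3. (Synchronization)** *There is a deterministic set $\mathcal K$ with two properties.*

1. *Under losses $(1,0)$, a chain started at or below $0$ always lies in $(-\infty,0)\cup\mathcal K$.*
2. *For $0<a<b$, the set $\mathcal K\cap[a,b]$ is covered by at most $(2+b\,p(a))(3+2b/\eta)$ intervals of length $2$.*

*Proof.* Under losses $(1,0)$, the chain either stays put or moves from $x$ to $\varphi(x)=x+1/p(x)$. The map $\varphi$ is strictly increasing and $\varphi(0)=2$. So the first nonnegative state lies in $F=[0,2)$, and we can take $\mathcal K=\bigcup_{n\ge0}\varphi^n(F)$.

The sets $\varphi^n(F)\subseteq[\varphi^n(0),\varphi^{n+1}(0))$ are disjoint. Beyond $a$, the points $\varphi^n(0)$ are at least $1/p(a)$ apart. So at most $2+b\,p(a)$ of these sets meet $[a,b]$.

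Between consecutive multiples of $\eta$, the map $\varphi$ is a translation. Each multiple lies in at most one of the sets, where it cuts one interval into at most three. Hence every set that meets $[a,b]$ consists of at most $1+2(1+b/\eta)$ intervals of length at most $2$. ∎

The third lemma shows that rare large jumps cannot keep the state far away all the time. Call a round with losses $(1,1/2)$ a *waiting round*.

**Lemma 5.4. (Recurrence)** *Let $1/2\le\alpha<1$ and $x_1\ge1$. Suppose that $((1+x)p(x))^{1-\alpha}\le1/8$ for all $x>x_1$. Let $\mathcal C$ be the set of waiting rounds of a loss sequence. For $T$ larger than an absolute constant,*
$$T-|\mathcal C|+\sum_{t\in\mathcal C}\mathbb P(X_{t-1}\le x_1)\ge T^\alpha/16.$$

*Proof.* The function $V(x)=(1+x_+)^\alpha$ is nondecreasing and $1$-Lipschitz. So $V(X_t)$ rises by at most $1$ per round in conditional expectation. In a waiting round started at $x\in(x_1,T]$, subadditivity and concavity bound the expected change by
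$$p(x)^{1-\alpha}-\tfrac\alpha2(1+x)^{\alpha-1}\le-\mu,\qquad\text{where }\mu=(1+T)^{\alpha-1}/8.$$
Let $\tau$ be the first time that $X_t>T$, or $T$ if there is none. Let $Q$ count the rounds up to $\tau$ that are not of the kind just described. Then
$$(1+\mu)\,\mathbb EQ\ge\mathbb E[V(X_\tau)-1+\mu\tau]\ge\mu T.$$
The left side of the claimed inequality is at least $\mathbb EQ$. ∎

### 5.3 Proof of the Lower Bound

Take $\theta$ from Lemma 5.2 and fix $\zeta\in(1/4,\ 2/(3-2\theta))$. Note that $\zeta<0.7$. We show that $R_T(\mathcal D,\eta)=\Omega(T^\zeta)$ uniformly in $\eta$. Assumption (b) gives $H(x)\ge\sqrt x$ for large $x$.

**Large scales.** Let $\eta\ge T^\zeta$ and use the losses $(1,0)$. While $X_t<\eta$, we have $p\ge b:=(1-q)/2$, and the steps are at most $1/b$. So the regret is at least $b\lfloor bT^\zeta\rfloor$.

**Small scales.** Let $\eta\le T^{1/4}$ and use only waiting rounds. For large $T$, Lemma 5.4 applies with $\alpha=0.99$ and $x_1=T^{1/4}\log^3T$. Each play of arm 2 lowers the state by at least $1/2$. So from a state at most $x_1$, arm 1 is played within $2x_1+2$ rounds with probability at least $1/2$. The regret is therefore $\Omega(T^{0.99}/x_1)=\Omega(T^\zeta)$.

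**Intermediate scales.** Let $T^{1/4}\le\eta\le T^\zeta$. All asymptotic statements below are uniform in this range. Fix $\varepsilon\in(0,1/100)$ and put $\Lambda=\eta\inf\{x:H(x)\ge\log\eta\}$. Regular variation gives
$$\Lambda=\eta^{1+o(1)},\qquad\Lambda/\eta\to\infty,\qquad p(a\Lambda)=\eta^{-a^\kappa+o(1)}\quad\text{for fixed }a>0.\tag{6}$$
Set $x_1=(1+\varepsilon)\Lambda$. Then $\sup_{x>x_1}(1+x)p(x)\to0$, by (6) for $x\le\eta\log^3\eta$ and by $H(y)\ge\sqrt y$ beyond that. So Lemma 5.4 applies with $\alpha=1-\varepsilon$.

*Step 1: the losses.* Let $\delta=T^{-\varepsilon}/32$. Let $k$ be the least index with $n_k\ge\Lambda\log\Lambda$, so that $n_k=\eta^{1+o(1)}$ and $w_k=\eta^{1/2+o(1)}$. A *cycle* has five phases, with lengths rounded up to integers:

1. $(1+2\varepsilon)\Lambda$ rounds of $(0,1)$;
2. $(1+5\varepsilon)\Lambda$ rounds of $(1,0)$;
3. $y+w_k/2$ rounds of $(0,1)$;
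4. the sequence $S_k$;
5. $4\Lambda$ rounds of $(1,0)$.

Here $y\in[0,(1+13\varepsilon)\Lambda+1]$ maximizes the probability that the state after phase 2 lies in $[y-1,y+1]$. A cycle has $\eta^{1+o(1)}$ rounds.

The adversary starts with $4\Lambda$ rounds of $(1,0)$ and then repeats the following rule. If $\mathbb P(X_t\le x_1)\ge\delta$ and enough rounds remain, it plays a cycle. Otherwise it plays one waiting round. These decisions depend only on the law of the state, which is determined by the earlier losses. The loss sequence is therefore deterministic.

*Step 2: the state never becomes very negative.* On $J=[-\Lambda/2,(1-\varepsilon)\Lambda]$, both arms have probability at least $\eta^{-1+\varepsilon/2}$. Consider the increments of $X-B$ in rounds that start in $J$. Their absolute values and conditional variances are at most $2\eta^{1-\varepsilon/2}$. Let $G$ be the event that their sum over every time interval of length at most $\eta^{1+\varepsilon/4}$ lies in $[-\eta,\eta]$.

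Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $a$ with probability at most $2\exp(-a^2/(2v+2ab/3))$. Hence, for every loss sequence,
$$\mathbb P(G^c)\le2T^2\exp(-c\eta^{\varepsilon/4})\le T^{-2}.$$

Suppose that $G$ holds, that $0\le t-s\le\eta^{1+\varepsilon/4}$, and that the state has not fallen below $-\Lambda/2$ before time $t$. Downward steps from above $J$ have size at most $2$. Considering the last round that started above $J$, if any, we get
$$X_t\ge\min\Big\{X_s+B_t-B_s,\ \ (1-\varepsilon)\Lambda+\min_{s\le u\le t}(B_t-B_u)\Big\}-\eta-2.\tag{7}$$

We apply (7) inductively, recalling that $\eta=o(\Lambda)$. After the initial stretch, a cycle or a waiting round, the preceding $4\Lambda$ rounds all have drift at least $1/2$. So the state is then at least $(1-2\varepsilon)\Lambda$. It follows that the state is

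- at least $-5\varepsilon\Lambda$ during phases 1 and 2,
- at least $(1-2\varepsilon)\Lambda$ at the end of phase 2, and
- at least $-16\varepsilon\Lambda$ during phases 3 to 5.

Thus, on $G$, the state never falls below $-\Lambda/2$.

Let $\tau$ be the first time that it does, or $T$ if there is none. A downward step from a state at least $-\Lambda/2$ has size at most $\eta$, so $\Psi(X_\tau)\le\eta\mathbb E|W|+\Lambda/2+\eta$. Now (5) gives
$$R_T(\mathcal D,\eta)\ge\frac q2\,\mathbb E\sum_{t=1}^T\lambda_t-O(\Lambda).\tag{8}$$

*Step 3: the local time of one cycle.* Let $E$ be the event that the state is at most $0$ after phase 1. In that phase the state never rises, and its steps are at most $2$ while it is positive. Since the cycle starts at or below $x_1$ with probability at least $\delta$, Chebyshev's inequality gives $\mathbb P(E)\ge\delta/2$.

Let $D\ge0$ be the rise of the state during phase 2. Its mean given $E$ is $(1+5\varepsilon)\Lambda+O(1)$, and $D\ge(1-2\varepsilon)\Lambda$ on $E\cap G$. Hence
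$$\mathbb P\big(D>(1+13\varepsilon)\Lambda\ \big|\ E\big)\le7/15+o(1).$$
So with probability at least $\delta/4$, phase 2 ends in $\mathcal K\cap[(1-2\varepsilon)\Lambda,(1+13\varepsilon)\Lambda]$. By Lemma 5.3 and (6), this set is covered by at most $\eta^{2\kappa\varepsilon+o(1)}$ intervals of length $2$. Therefore phase 2 ends in $[y-1,y+1]$ with probability at least $\delta\eta^{-2\kappa\varepsilon-o(1)}$.

Condition on this event. In phase 3, the steps are bounded by a constant while the state exceeds $-\eta$. Since $w_k^2/\Lambda\to\infty$, Kolmogorov's inequality shows that phase 3 ends in $[-3w_k/4,-w_k/4]$ with probability $1-o(1)$.

In phase 4, couple the chain with that of Lemma 5.2. By (4), the two agree until they leave $(-\eta,\eta)$. By Azuma's inequality, this happens with probability at most $\exp(-\eta^{1-o(1)})$. So the expected local time of the cycle is at least
$$\delta\,\eta^{1/2+\theta-2\kappa\varepsilon-o(1)}.$$

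*Step 4: the number of cycles.* All waiting rounds, except those among the last $\eta^{1+o(1)}$ rounds, satisfy $\mathbb P(X_{t-1}\le x_1)<\delta$. By Lemma 5.4, at least $T^{1-\varepsilon}/32-\eta^{1+o(1)}$ rounds belong to cycles. So there are at least $T^{1-\varepsilon-o(1)}/\eta$ cycles, and
$$\mathbb E\sum_{t=1}^T\lambda_t\ge T^{\,1-\zeta(1/2-\theta)-2(1+\kappa)\varepsilon-o(1)}.$$
Since $\zeta<2/(3-2\theta)$, the exponent exceeds $\zeta$ for small $\varepsilon$. As $\Lambda\le T^{\zeta+o(1)}$, inequality (8) completes the proof of Theorem 5.1. ∎

### 5.4 Geometric and Rounded Gumbel Perturbations

With standard Gumbel noise $\xi$, Framework 1 is the loss-based version of EXP3 and has regret $O(\sqrt T)$ for two arms. Rounding $\xi$ down to a grid of mesh $u$ amounts to using $\lfloor\xi/u\rfloor$, up to a change of scale.

**Corollary 5.5. (Regret Exponent for Geometric and Rounded Gumbel Noise)** *There are absolute constants $c,C>0$ with the following property. Let $N=2$ and $0<u\le1/2$. Let $\mathcal D$ be either the geometric distribution $\mathbb P(Z_1=k)=u(1-u)^k$, $k\geq0$, or the law of $\lfloor\xi/u\rfloor$. For all sufficiently large $T$,*
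$$T^{\,2/3+cu/\log(1/u)}\ \le\ \inf_{\eta>0}R_T(\mathcal D,\eta)\ \le\ T^{\,2/3+Cu}.$$

*Proof.* For the geometric distribution, $h=1-(1-u)^2$ and $q=u/(2-u)$. The Gumbel hazard rate is at most $1$, so its rounding has $h\le1-e^{-2u}$ and $q\le u$. Half of its mass lies on $O(1/u)$ points, so $q=\Omega(u)$. Apply Theorems 4.2 and 5.1. ∎

## 6 Conclusion and Future Work

We have determined exactly which perturbation distributions give sublinear regret against an oblivious bandit adversary. The noise of importance weighting makes up for the lack of a density unless there are atoms at both ends of the support. For regular light-tailed lattice distributions, the price is a regret exponent above $2/3$.

We have not determined that exponent exactly. Corollary 5.5 leaves a factor $\log(1/u)$ in the excess over $2/3$, which comes from the separation of scales in Lemma 5.2. Theorem 5.1 is proved for two arms, and we did not optimize the dependence on $N$ in Theorem 4.2.

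Our results concern exact importance weights. Geometric resampling (Neu and Bartók, 2013) randomizes the step sizes, so Lemma 5.3 does not apply to it. Can resampling, or a heavier tail, bring lattice perturbations below the exponent $2/3$?

## A Proofs

### A.1 Proof of Lemma 4.1

**Lemma A.1. (Small-Ball Bound)** *There are absolute constants $C_1,C$ with the following property. Let $\epsilon,r>0$ and $\beta=C_1\epsilon\le1/2$. Let $U_0,\dots,U_t$ be a martingale with deterministic $U_0$ and increments bounded by $\epsilon r$. Suppose the $s$-th increment has conditional variance in $[(1-\epsilon)\sigma_s^2,(1+\epsilon)\sigma_s^2]$, where $\sigma_s$ is deterministic. Then*
$$\mathbb P(|U_t|\le r)\le C\Big(\frac r{r+|U_0|+(\sum_s\sigma_s^2)^{1/2}}\Big)^{1-\beta}.$$

*Proof.* Let $\mathcal Lg=-(1-\beta)g-yg'-g''$. For $g_0(y)=e^{-y^2/2}$ and $g_1(y)=1/(1+y^2)$, direct calculation gives
$$\mathcal Lg_0=\beta g_0,\qquad\mathcal Lg_1\ge g_1-8g_1^2\ge g_1/2-g_0/c$$
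for a small absolute constant $c>0$. So $g=g_0+c\beta g_1$ satisfies $\mathcal Lg\ge c\beta g_1/2$. Put
$$u(V,x)=V^{-(1-\beta)/2}g(x/\sqrt V),\qquad K=V^{-(3-\beta)/2}g_1(x/\sqrt V).$$
Then $u_V-\frac12u_{xx}\ge c\beta K/4$. Moreover, on $[V,2V]\times[x-\sqrt V,x+\sqrt V]$, each of $|u_{xx}|$, $\sqrt V|u_{xxx}|$ and $V|u_{VV}|$ is at most $CK$.

Let $V_s=r^2+\sum_{l>s}\sigma_l^2$, and note that $\sigma_s^2\le2\epsilon^2V_s$. Taylor expansion at $(V_s,U_{s-1})$ gives
$$\mathbb E[u(V_s,U_s)\mid\text{past}]-u(V_{s-1},U_{s-1})\le\sigma_s^2\big(\tfrac12u_{xx}-u_V+C\epsilon K\big)\le0$$
when $C_1$ is large enough. Hence $\mathbb E\,u(r^2,U_t)\le u(V_0,U_0)$. To finish, note that $u(r^2,x)\ge e^{-1/2}r^{-(1-\beta)}$ for $|x|\le r$, and that $u(V,x)\le C(V+x^2)^{-(1-\beta)/2}$. ∎

*Proof of Lemma 4.1.* Let $X=X^{ij}$ in live rounds. Afterwards, continue $X$ by sampling and importance weighting with the fixed probabilities $p_i,p_j$. Let $S_t$ and $S_t'$ be the cumulative losses of arms $i$ and $j$ within the block. Then $X_t-S_t+S'_t$ is a martingale with increments at most $3/\gamma$. Its conditional variances are within a factor $1\pm3\epsilon$ of
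$$\sigma_s^2=\ell_{s,i}^2\frac{1-p_i}{p_i}+\ell_{s,j}^2\frac{1-p_j}{p_j}+2\ell_{s,i}\ell_{s,j}.$$
For each $t$, shift this martingale so that $U_t=X_t$ and $U_0=X_0+S_t-S'_t$. We apply Lemma A.1 with $3\epsilon$ in place of $\epsilon$ and with $r=1/(\epsilon\gamma)$.

If $p_i\le1/2$, then $\sum_{s\le t}\sigma_s^2\ge S_t^2/n$. Otherwise $p_j\le1/2$, and $\sum_{s\le t}\sigma_s^2\ge(S'_t)^2/n$. Taking $x_0=0$ in the first case and $x_0=X_0$ in the second, we get
$$|U_0|+\Big(\sum_{s\le t}\sigma_s^2\Big)^{1/2}\ge\frac{|S_t+x_0|}{\sqrt n}.$$
Let $a=r\sqrt n\ge1$. Since $d_t^{ij}\le\ell_{t,i}\mathbf 1\{|X_{t-1}|\le r\}$ in live rounds,
$$\mathbb E\sum_{t\text{ live}}d_t^{ij}\le C\sum_{t=1}^n\ell_{t,i}\Big(\frac a{a+|S_{t-1}+x_0|}\Big)^{1-\beta}\le2C\int_0^n\Big(\frac a{|s+x_0|}\Big)^{1-\beta}ds\le\frac{4C}\beta\,r\,n^{(1+\beta)/2}.$$
As $\beta=3C_1\epsilon$, this is the claim. ∎

### A.2 Proof of Lemma 5.2

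The idea is to make the variance of the state smaller to the left of zero than to the right. A state that drifts slowly to the right then lingers just left of zero. We gain a constant factor from this effect at each scale.

Let $\rho=(1+q)/(1-q)$. In Steps 1 to 3, the constants $c,C$ and those in $O(\cdot)$ depend only on an upper bound for $\rho$. In particular, they do not depend on $m$ or $k$. The integer $m$ is large and is fixed at the end of Step 3.

*Step 1: the sequences.* A *cell* consists of the three rounds $(1,0),(0,\frac12),(0,\frac12)$. Its net drift is zero. If the state stays positive during a cell, the conditional variances sum to $v_+=\rho+1/(2\rho)$. If it stays negative, they sum to $v_-=1/\rho+\rho/2$. We have
$$\frac{v_-}{v_+}=1-\frac{\rho^2-1}{2\rho^2+1}\le1-\frac q3 .$$

Put $K=m^{10}$ and $s_k=m^{5k}$, so that $w_k=m^{5k+5}$ and $w_{k+1}=Ks_k$. Define the sequences recursively:

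- $S_0$ consists of $m^5$ repetitions of "$m$ cells, then one round $(1,0)$", followed by $w_0$ rounds $(0,1)$.
- A *stage* consists of $S_k$ followed by $s_k$ rounds $(1,0)$.
- $S_{k+1}$ consists of $K$ stages followed by $w_{k+1}$ rounds $(0,1)$.

By induction, $S_k$ contains $n_k$ cells and $n_k\sum_{l\le k}2w_l/n_l\le3n_k/m$ other rounds. Its drift stays in $[0,2w_k]$ and ends at zero. During the $j$-th cell, the drift is within $w_k/m$ of $jw_k/n_k$.

*Step 2: the variance of a stage.* Fix $k$, and measure the state in units of $\sqrt{n_k}$. In these units, $w_k$ becomes $w=m^2$ and $s_k$ becomes $s=m^{-3}$. The displacement $\Delta$ over a stage started at $x$ has mean $s$. Let $v(x)$ be its variance.

By Azuma's inequality, the martingale part exceeds $a$ in absolute value during the stage with probability at most $2e^{-ca^2}$. Take $a=m$. Outside this event, the state during the $j$-th cell is within $2m$ of $x+jw/n_k$. This determines its sign in all but $O(n_k/m)$ cells. Therefore
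$$v(x)=v_+-(v_+-v_-)\min\{1,(-x/w)_+\}+O(1/m).\tag{9}$$

*Step 3: counting visits.* In the original units, let $I_k=[-(1-1/m)w_k,\,-w_k/m]$. In the present units, $I_k=[-w+m,-m]$ and $I_{k+1}=[-m^7+m^6,-m^6]$. Run $S_{k+1}$ from $Y_0\in I_{k+1}$, and let $Y_l$ be the state after $l$ stages. Let $M$ be the number of $l<K$ with $Y_l\in I_k$. We show that
$$\mathbb EM\ge(1+q/12-C/m)\,m^5.\tag{10}$$

Let $\mu=2(1+C_2/m)s/v_+$, where $C_2$ is a large constant. Define a nondecreasing, continuously differentiable function $f$ by
$$\begin{aligned}
f&=0&&\text{on }(-\infty,-w+2m],\\
f''&=2/((1-q/6)v_+)&&\text{on }(-w+2m,\,-w/2-m),\\
f''&=2/v_+&&\text{on }(-w/2-m,\,-2m),\\
f'(x)&=Fe^{-\mu(x+2m)}&&\text{for }x\ge-2m.
\end{aligned}$$
Here $F=f'(-2m)$ satisfies $(2w/v_+)(1+q/12-C/m)\le F\le Cw$. Since $|f''|\le C$, Taylor's formula and the tail bound from Step 2 give
$$\mathbb Ef(x+\Delta)-f(x)\le sf'(x)+\tfrac12\big(v(x)+s^2\big)\operatorname*{ess\,sup}_{|y-x|\le m}f''(y)+Ce^{-cm^2}.$$
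We bound the sum of the first two terms on the right using (9).

- For $x<-w+m$, both terms vanish.
- For $x\in I_k$, the first term is at most $sF\le C/m$, and the second is at most $1+C/m$. The larger value of $f''$ enters only when $x\le-w/2$, and there $v(x)\le(1-q/6+C/m)v_+$.
- For $x>-m$, the supremum equals $-\mu e^{-\mu m}f'(x)$, and $v(x)\ge(1-C/m)v_+$. The sum is nonpositive once $C_2$ is large enough.

Summing over the stages and using $f(Y_0)=0$, we get
$$\mathbb Ef(Y_K)\le(1+C/m)\,\mathbb EM+1.$$
The variable $Y_K$ has mean at least $m^6$ and variance at most $Cm^{10}$. So $Y_K\ge m^6/2$ with probability at least $1-C/m^2$. Since $\mu m^6\ge cm^3$,
$$\mathbb Ef(Y_K)\ge(1-C/m)\,F/\mu\ge(1+q/12-C/m)\,w/s.$$
As $w/s=m^5$, this proves (10). Now fix $m=\lceil C_3/q\rceil$, with $C_3$ large enough that $\mathbb EM\ge(1+q/24)m^5$.

*Step 4: induction over scales.* Let $\Gamma_k$ be the infimum, over starting states in $I_k$, of the expected local time during $S_k$. Local time is nonnegative, so the Markov property and Step 3 give
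$$\Gamma_{k+1}\ge(1+q/24)\,m^5\,\Gamma_k .$$

For the base case, return to the original units and start $S_0$ in $I_0$. When the drift reaches $w_0$, the state has mean at least $m^4$ and variance at most $Cm^6$. So it reaches $[0,\infty)$ with probability at least $1/2$. Consider the first time that it does.

If the state is then at least $1/4$, that round has $\lambda_t\ge1/2$. Otherwise, note that arm 2 has loss at least $1/2$ in one of the next two rounds. With probability at least $1/4$, arm 2 is played in every round up to and including the first such round. The state then drops to $-1/4$ or below, which gives $\lambda_t\ge1/4$. Hence $\Gamma_0\ge1/32$.

It follows that $\Gamma_k\ge m^{5k}(1+q/24)^k/32$. This is a positive constant, depending only on $q$, times $n_k^{1/2+\theta}$, where
$$\theta=\frac{\log(1+q/24)}{10\log m}\in(0,1/20).$$
Also $[-3w_k/4,-w_k/4]\subseteq I_k$. Finally, for $q\le1/2$ we have $\rho\le3$. Then $C_3$ is an absolute constant, and $\theta=\Omega(q/\log(1/q))$. ∎
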